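# Estimating a linear adjustment to posterior drift when the link is unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the linear adjustment model of posterior drift, the source and target regression functions differ by a linear term on the scale of a link function. We ask how well this term can be estimated when the link is unknown and the adjustment depends on a categorical covariate. For links with $s\in(1,2]$ derivatives in $L^2$, $n$ target samples and an accurate source estimate, the minimax risk for the ratio of two adjustments is $n^{-\min\{(2s-1)/3,\,1/2\}+o(1)}$. The parametric exponent is therefore attainable exactly when $s\ge5/4$, and the same threshold holds for Hölder links. The link itself need not be identifiable. The estimator composes the fitted transfer curves with each other polynomially many times, removing bias and lowering the resolution as it goes.

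## 1 Introduction

Transfer learning uses a large sample from a source population $\mathbb P$ to supplement a small sample from a target population $\mathbb Q$. Under *posterior drift* (Cai and Wei, 2021), the regression functions $\eta_P(x)=\mathbb P(Y=1\mid x)$ and $\eta_Q(x)=\mathbb Q(Y=1\mid x)$ differ. Maity et al. (2021) describe the difference by
$$\gamma(\eta_Q(x))=\gamma(\eta_P(x))+\beta^\top T(x),$$
and analyze the case of the logistic link $\gamma$. They note that a wrong link biases the estimate of $\beta$, and suggest estimating the link by single-index methods.

Most covariates in their mortality study are categorical. So suppose that $T(x)$ indicates which of two groups, say women and men, contains $x$. If $\gamma$ is unknown, so is its scale, and only the ratio $\theta$ of the two adjustments has a meaning. Taking the first adjustment to be positive, we write
$$\gamma(\eta_Q(x))=\gamma(\eta_P(x))+\begin{cases}1,&x\text{ in group }1,\\ \theta,&x\text{ in group }2.\end{cases}\tag{1}$$
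*How accurately can $\theta$ be estimated, and how smooth must the link be for ignorance of it to cost nothing in the exponent?*

Existing methods for unknown links do not answer this. Horowitz and Härdle (1996) handle discrete covariates with the help of a continuous covariate that enters linearly. Horowitz and Mammen (2007) treat additive models with at least two continuous components. In (1) the only continuous regressor is $\eta_P(x)$, and it enters through the unknown link. Nor can one first estimate the link. If $\theta=i/l$ is rational, then $\gamma$ and $\Lambda\circ\gamma$ give the same distribution for every increasing $\Lambda$ that commutes with translation by $1/l$.

The data do determine the transfer curves $F_1$ and $F_\theta$ that take $\eta_P$ to $\eta_Q$ in the two groups, where
$$F_b=\gamma^{-1}(\gamma(\cdot)+b).$$
Reeve et al. (2021) study classification with such groupwise curves, without a common link. The common link makes the curves commute. Modulo one, $\theta$ is then the Poincaré rotation number (Katok and Hasselblatt, 1995) of $F_\theta$ on the circle obtained by identifying $p$ with $F_1(p)$. Identification by composing monotone maps is an old idea; see Levine (1970) and D'Haultfœuille and Février (2015). Our concern is the rate. In transformation models (Horowitz, 1996) the corresponding curves come from distribution functions. Here they are regression functions, which can be estimated only at nonparametric rates.

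We show that if the link has $1+t$ derivatives in $L^2$ and the source estimate has error $\rho$, the minimax risk for $\theta$ is
$$\Big(\rho+n^{-\min\{(1+2t)/3,\;1/2\}}\Big)\,n^{o(1)}$$
(Theorems 1 and 2). We know of no earlier minimax rate for this problem. The elbow at $t=1/4$ recalls the one for integral functionals (Bickel and Ritov, 1988; Birgé and Massart, 1995). A rotation number, however, depends on arbitrarily long compositions and is not a smooth functional of the curves. General bias reduction for smooth functionals (Koltchinskii and Zhilova, 2021) therefore does not apply directly.

Section 2 gives the estimator and the two bounds, and Section 3 lists what remains open. The proofs are in the appendix.

## 2 Posterior drift with an unknown link

We first fix notation. A *circle map* is an increasing homeomorphism $G$ of $\mathbb R$ with $G(p+2)=G(p)+2$. It is *$L$-bi-Lipschitz* if $G$ and $G^{-1}$ are $L$-Lipschitz. We extend $F_b$ from $(0,1)$ to a circle map by making $F_b-\mathrm{id}$ odd and $2$-periodic, and put $\mathbf F_b=(F_1,F_b)$. Norms are taken over one period, and a pair of functions is viewed as a function on two copies of $[0,2]$. The operator $\Pi_K$ smooths at frequency $K$ (Definition 1).

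The estimator reads off the base-$B$ digits of $\theta$ from higher and higher powers of $F_\theta$, as in Kitaev's (1995) phase estimation. Let $M\ge4$ be a bound on $|\theta|$. The tuning parameters $h,L,R,B,k$ and $K_0>K_1>\cdots$ are specified in Appendix B.1. Split the target sample into $R^k$ subsamples of size $n_1=\lfloor n/R^k\rfloor$.

**Initial estimate.** Divide $[0,1]$ into $\lfloor1/h\rfloor$ equal bins. In one subsample and for each group, average the labels of the points whose source estimate $\hat\eta_P(x)$ falls in each bin, using $0$ for an empty bin. Extend the two step functions as above and apply $\Pi_{K_0}$. The result is a *level-$0$ estimate*.

**Amplification.** Given $\hat b\in[-M,M]$ and a pair $G=(G_1,G_2)$ of circle maps, define the composition $W(G)$ as follows. For $i=1,\dots,B$, apply $G_2$ and then the power of $G_1$ with exponent $\lfloor(i-1)\hat b\rfloor-\lfloor i\hat b\rfloor$. This is a word in the letters $G_2,G_1,G_1^{-1}$. Put $\Psi(G)=(G_1,W(G))$, so that
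$$\Psi(\mathbf F_b)=\mathbf F_{Bb-\lfloor B\hat b\rfloor}.$$

Let $\mathcal G$ be the set of pairs for which $G_1$, $G_2$ and all contiguous subwords of $W(G)$ are $L$-bi-Lipschitz. Take $R$ estimates $\hat F^1,\dots,\hat F^R$ built on disjoint data. For nonempty $J\subset\{1,\dots,R\}$, let $\hat G_J$ be an $L^1$-nearest point of $\mathcal G$ to the average of $\{\hat F^i:i\in J\}$. The amplified estimate at frequency $K'$ is
$$\sum_Jc_J\,\Pi_{K'}\Psi(\hat G_J),\qquad c_J=\frac{(-1)^{R-|J|}|J|^R}{R!}.\tag{2}$$
These are generalized jackknife weights (Schucany et al., 1971). A *level-$(j+1)$ estimate* is (2) applied to $R$ level-$j$ estimates, with $K'=K_{j+1}$ and with $\hat b=\hat b_j$ defined next.

**Digits.** For $j=0,\dots,k-1$, build a level-$j$ estimate from $R^j$ subsamples not used before. Find an $L^1$-nearest pair of the form $\mathbf F_b$, over $|b|\le M$ and all links satisfying (4) below. Call its shift $\hat b_j$. Finally, set
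$$\hat\theta=\sum_{j<k}\lfloor B\hat b_j\rfloor B^{-j-1}.\tag{3}$$
All the nearest points exist by the Arzelà–Ascoli theorem, and we select them measurably.

### 2.1 Convergence of the estimation error

The source data enter only through $\hat\eta_P$, which may be fitted by any method.

**Assumption 1 (Accuracy of the source estimate).** The $[0,1]$-valued function $\hat\eta_P$ is independent of the target sample. For a known $\rho\in[0,1]$ and an independent $X\sim\mathbb Q_X$,
$$\Pr\big(|\hat\eta_P(X)-\eta_P(X)|>\rho\big)\le n^{-2}.$$

Maity et al. assume pointwise sub-Gaussian concentration of $\hat\eta_P$ at a rate $r_m$, where $m$ is the source sample size. If this holds $\mathbb Q_X$-almost everywhere, we may take $\rho$ of order $r_m\sqrt{\log n}$.

The next assumption makes both curves observable everywhere.

**Assumption 2 (Spread of the source risk).** The function $\eta_P$ takes values in $(0,1)$. For each group and each interval $A\subset(0,1)$, the $\mathbb Q$-probability that $X$ is in the group and $\eta_P(X)\in A$ is at least $|A|/M$.

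We describe the link by its departure from the logistic one.

**Assumption 3 (Smooth link).** We have $\gamma=H\circ\operatorname{logit}$, where $H$ is absolutely continuous,
$$H(0)=0,\qquad 1/M\le H'\le M,\tag{4}$$
and, for some $t\in(0,1]$ and all $u,y\in\mathbb R$,
$$\int_u^{u+1}|H'(v+y)-H'(v)|^2\,dv\le M^2|y|^{2t}.$$

Let $\mathcal P_t$ be the class of models (1) with $|\theta|\le M$ that satisfy Assumptions 1–3. Let $\mathcal P'_t\subset\mathcal P_t$ be the Hölder subclass on which $|H'(u)-H'(v)|\le M|u-v|^t$. Write
$$\Delta_n=n^{-\min\{(1+2t)/3,\;1/2\}}.$$

**Theorem 1 (Upper bound).** *For every $\nu>0$ the tuning parameters can be chosen so that*
$$\sup_{\mathcal P_t}\mathbb E|\hat\theta-\theta|\le Cn^{\nu}(\rho+\Delta_n),$$
*where $C$ depends only on $M$, $t$ and $\nu$.*

The proof is in Appendix B.1. It rests on the following accounting. After $N$ compositions the noise level is $N/\sqrt n$. The noise has a small derivative, and so can be carried through further compositions, up to frequency $K=(\sqrt n/N)^{2/3}$. Discarding higher frequencies changes the low frequencies of the next composition only to second order, by $K^{-1-2t}$. The resulting error in $\theta$ is
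$$K^{-1-2t}/N=n^{-(1+2t)/3}N^{(4t-1)/3}.$$
For $t<1/4$ this is largest at $N=1$. For $t>1/4$ it is largest at $N=\sqrt n$, where it equals $n^{-1/2}$.

**Remark 1.** Fitting the model once to optimally smoothed curves gives, by Lemmas 1–3, the bound $\rho+n^{-(1+t)/(3+2t)}$ for $t\le1/4$. At $t=1/4$ its exponent is $5/14$, against $1/2$ in Theorem 1.

The exponent in Theorem 1 cannot be improved. Below, the infima are over all functions of $\hat\eta_P$ and the target sample.

**Theorem 2 (Lower bound).** *For every $\nu>0$ there is $c>0$ such that, for all large $n$,*
$$\inf_{\tilde\theta}\sup_{\mathcal P_t}\mathbb E|\tilde\theta-\theta|\ge c\big(\rho+n^{-1/2}+n^{-\nu}\Delta_n\big).$$
*Moreover,*
$$\inf_{\tilde\theta}\sup_{\mathcal P'_t}\mathbb E|\tilde\theta-\theta|\ge c\big(\rho+n^{-\min\{(5+4t)/12,\;1/2\}}\big).$$

The proof is in Appendix B.2.

**Remark 2.** The terms in $n$ are obtained with $\eta_P$ known, so no amount of source data removes them. For $\rho\le n^{-1/2}$, the minimax risk over either class is $n^{-1/2+o(1)}$ if and only if $t\ge1/4$.

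**Remark 3.** Suppose that $T$ takes finitely many values that span its space. Applying Theorem 1 to each group against one reference group estimates the normalized vector $\beta$ at the same rate.

## 3 Future work

**Sharper rates.** The bounds differ by a factor $n^{o(1)}$, which we have not removed. For Hölder links with $t<1/4$, we only know that the exponent lies between $(1+2t)/3$ and $(5+4t)/12$.

**Restricted range.** Assumption 2 asks for source risks throughout $(0,1)$, and (4) gives the link tails comparable to the logistic ones. A version for a compact range of risks would remove the tail restriction, but would have to compose partially defined maps.

**Computation.** The projection onto $\mathcal G$ is nonconvex and the constants are large. We have not implemented the estimator, and a practical procedure with the same rate would be of interest.

## Appendix A. Technical definitions

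Throughout, $K\ge1$.

**Definition 1 (Smoothing).** Fix a real even Schwartz function $\kappa$ whose Fourier transform $\int\kappa(y)e^{i\xi y}dy$ equals $1$ for $|\xi|\le1$ and $0$ for $|\xi|\ge2$. Put $\kappa_K=K\kappa(K\cdot)$ and $\Pi_Kf=\kappa_K*f$. Let $\mathcal T_K$ be the space of pairs of real $2$-periodic trigonometric polynomials with frequencies $|\xi|\le2K$.

The operator $\Pi_K$ fixes affine functions and is bounded on every $L^r$, uniformly in $K$. For $U\in\mathcal T_K$, Bernstein's inequality gives $\|U^{(i)}\|_r\le(2K)^i\|U\|_r$.

**Definition 2 (Regular functions).** A $2$-periodic function $f$ is *$K$-regular with constant $C$* if $|f|\le C$ and $\|f(\cdot+y)-f\|_2\le C(|y|+1/K)^t$ for all $y$.

Up to a change of constant that does not depend on $K$, regularity is preserved by products, averages and Lipschitz functions of $f$. It is also preserved by $f\mapsto f\circ G$ for a bi-Lipschitz circle map $G$. To see this, change variables in the equivalence
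$$\sup_{|y|\le r}\|f(\cdot+y)-f\|_2^2\asymp\frac1r\int_0^2\int_{|p'-p|\le r}|f(p')-f(p)|^2\,dp'\,dp.\tag{5}$$
The nontrivial direction of (5) follows by averaging over intermediate points within distance $r$ of both $p$ and $p+y$.

If $G'$ is $K$-regular, then $\|G(\cdot+y)-G-yG'\|_2\le C|y|(|y|+1/K)^t$. Since $\kappa$ is even,
$$\|\Pi_KG-G\|_2\le CK^{-1-t},\qquad\|\Pi_KG'-G'\|_2\le CK^{-t}.\tag{6}$$
The same holds with any smooth, even, compactly supported probability density in place of $\kappa$.

**Definition 3 (Accuracy of an estimate).** Put $q=R+1$. A random pair $\hat F$ is a *$(K,\varepsilon,\delta)$-estimate* of $\mathbf F$ if $\hat F=\Pi_K\mathbf F+E+D$, where $\mathbb E\|D\|_1\le\delta$ and the *noise* $E\in\mathcal T_K$ satisfies
$$\big(\mathbb E|\langle w,E\rangle|^q\big)^{1/q}\le\varepsilon\|w\|_2\quad\text{for every deterministic }w.$$

We have $E=\Pi_{2K}E$, and the periodization of $\kappa_{2K}$ has $L^r$ norm at most $CK^{1-1/r}$. Hence $\mathbb E|E(p)|^q\le(C\varepsilon\sqrt K)^q$ for each $p$, and $\|E\|_\infty\le CK^{1/q}\|E\|_q$. Together these give
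$$\mathbb E\big(K\|E\|_\infty\big)^q\le C\tau^q,\qquad\tau:=\varepsilon K^{3/2+1/q}.\tag{7}$$

## Appendix B. Proofs

### B.1 Upper bound

Since $\mathcal P_t\subset\mathcal P_{1/4}$ for $t>1/4$, we assume $t\le1/4$. Constants $C,C_1$ depend only on $M,t,R$. Constants $C_B,c_B$ may also depend on $B$.

**Proof of Theorem 1.** We may assume that $\nu<1/10$, that $\rho\le1/4$ and that $n$ is large. We prove the bound with $3\nu$ in place of $\nu$.

Take $R=\lceil2/\nu\rceil$, $L$ from Lemma 2 and $C_1\ge1$ from Lemma 4. Fix an integer
$$B\ge\max\{(C_1R)^{4/\nu},(4L)^2\},$$
and put
$$h=\max\{4\rho,n^{-1/2}\},\qquad K_j=n^{1/3-\nu}B^{-j/(1+2t)}.$$
Let $k$ be the number of $j\ge0$ with $K_j\ge n^\nu$. Then
$$K_{j+1}\le K_j/(4L),\qquad B^{-k}\le n^{3\nu}\Delta_n,\qquad B^k\le n,\qquad(C_1R)^k\le n^{\nu/4}.$$

Condition on $\hat\eta_P$ and the target covariates, on the event of Lemma 3. The complement contributes $O(1/n)$ to the risk, because $\hat\theta$ is bounded.

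Put $b_0=\theta$ and $b_{j+1}=Bb_j-\lfloor B\hat b_j\rfloor$. Say that digit $j$ *fails* if $|\hat b_j-b_j|>1/B$. Condition also on the data used for digits $0,\dots,j-1$, and suppose that none of them fails. Digit $j$ uses fresh data. By Lemmas 3 and 4, for $i\le j$ its level-$i$ estimates are $(K_i,\varepsilon_i,\delta_i)$-estimates of $\mathbf F_{b_i}$ with independent noises, where
$$\varepsilon_i=\frac{C(C_1B)^i}{\sqrt{n_1}},\qquad\delta_0=Ch,\qquad\delta_{i+1}=C_1B\delta_i+C_B\big(K_i^{-1-2t}+\tau_i^q\big).$$

We must check the smallness condition of Lemma 4. Because $t\le1/4$, we have $B^iK_i^{3/2}\le K_0^{3/2}$. Therefore
$$\tau_i=\varepsilon_iK_i^{3/2+1/q}\le Cn^{\nu/4-3\nu/2+\nu/6}\le n^{-\nu}.$$
In particular $\tau_i^q\le n^{-2}$. Since $K_i^{-1-2t}=B^iK_0^{-1-2t}$, the recursion gives
$$B^{-j}\delta_j\le C_B\,k\,n^{\nu/4}\big(h+n^{3\nu/2}\Delta_n\big).$$

By Lemma 1, (6) and the definition of $\hat b_j$,
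$$|\hat b_j-b_j|\le C\big(K_j^{-1}+\|E\|_\infty+\|D\|_1\big),$$
where $E,D$ belong to the level-$j$ estimate. As $K_j\ge n^\nu$, Markov's inequality and (7) bound the conditional probability that digit $j$ fails by $C_B(\delta_j+n^{-2})$.

Finally, $\theta=\sum_{i<j}\lfloor B\hat b_i\rfloor B^{-i-1}+b_jB^{-j}$. If no digit before $j$ fails, then $|b_j|\le M$ and so $|\hat\theta-\theta|\le CB^{-j}$. Summing over the first failure,
$$\mathbb E|\hat\theta-\theta|\le\frac Cn+CB^{-k}+C_B\sum_{j<k}B^{-j}(\delta_j+n^{-2})\le C_Bn^{3\nu}(\rho+\Delta_n).\qquad\square$$

**Lemma 1.** *Let $\gamma,\gamma^*$ satisfy (4), with curves $F,F^*$, and let $|b|,|b^*|\le M$. Then $|b-b^*|\le C\|\mathbf F_b-\mathbf F^*_{b^*}\|_1$.*

*Proof.* Let $\Lambda=\gamma^*\circ\gamma^{-1}$. Writing both sides in terms of a primitive of $\Lambda$ shows that
$$\int_0^1[\Lambda(u+b)-\Lambda(u)]\,du=\int_0^b[\Lambda(u+1)-\Lambda(u)]\,du.$$
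With $p=\gamma^{-1}(u)$, this reads
$$b^*+\int_0^1[\gamma^*(F_b(p))-\gamma^*(F^*_{b^*}(p))]\,du=b+\int_0^b[\gamma^*(F_1(p))-\gamma^*(F_1^*(p))]\,du.$$
All arguments lie in a compact subinterval of $(0,1)$ that depends only on $M$. Both links have derivatives at most $C$ there. $\square$

**Lemma 2.** *There is $L$, depending only on $M$, with the following property. For each $K$ there are smooth circle maps $\tilde F_b$, with $\tilde F_b\circ\tilde F_{b'}=\tilde F_{b+b'}$, such that for $|b|\le2M+3$:*

1. *$F_b$ and $\tilde F_b$ are $(L/2)$-bi-Lipschitz, and $F_b'$ is $K$-regular with constant $C$;*
2. *$\|\tilde F_b^{(i)}\|_\infty\le CK^{i-1}$ for $1\le i\le R+3$;*
3. *$\|\tilde F_b-F_b\|_2\le CK^{-1-t}$ and $\|\tilde F_b'-F_b'\|_2\le CK^{-t}$.*

*Proof.* Let $a(p)=\gamma'(p)\sin\pi p$ on $(0,1)$, extended to an even $2$-periodic function. It equals $H'(\operatorname{logit}p)$ times a Lipschitz function with values in $[\pi,4]$.

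We check that $a$ is regular by applying (5) to the first factor, with $r\le1$. Points $p$ within $2r$ of an integer contribute at most $Cr$. The other points with $\operatorname{logit}p\in[i,i+1]$ contribute at most
$$Cr^{-1}e^{-2|i|}(re^{|i|})^{1+2t}=Cr^{2t}e^{-(1-2t)|i|},$$
by Assumption 3. This is summable over $i\in\mathbb Z$.

Off the integers, $\partial_sF_s=\sin(\pi F_s)/a(F_s)$. Differentiating $\log|\sin\pi F_s|$ in $s$, and using $F_b'=\gamma'/\gamma'(F_b)$, gives almost everywhere
$$F_b'(p)=\frac{a(p)}{a(F_b(p))}\cdot\frac{\sin\pi F_b(p)}{\sin\pi p},\qquad\frac{\sin\pi F_b(p)}{\sin\pi p}=\exp\int_0^b\frac{\pi\cos\pi F_s(p)}{a(F_s(p))}\,ds.\tag{8}$$

Let $\tilde a$ be the convolution of $a$ with a smooth, even, compactly supported probability density at scale $1/K$. It has the same upper and lower bounds as $a$, and $\|\tilde a^{(i)}\|_\infty\le CK^i$. Let $\tilde F_b$ be the flow of $\sin(\pi p)/\tilde a(p)$, which satisfies (8) with $\tilde a$. Formula (8) gives the bi-Lipschitz bounds, then the regularity of $F_b'$, and part 2 by induction on $i$.

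For part 3, apply (6) to a primitive of $a$. This gives $a-\tilde a=g'$ with $\|g\|_2\le CK^{-1-t}$ and $\|g'\|_2\le CK^{-t}$. For $p\in(0,1)$,
$$\int_{F_b(p)}^{\tilde F_b(p)}\frac{\tilde a(x)}{\sin\pi x}\,dx=\int_p^{F_b(p)}\frac{g'(x)}{\sin\pi x}\,dx.$$
By (8), $\sin\pi x\asymp\sin\pi p$ on both ranges. Integrate the right side by parts and substitute $x=F_s(p)$ to obtain
$$|\tilde F_b-F_b|\le C\Big(|g|+|g\circ F_b|+\int_{-|b|}^{|b|}|g\circ F_s|\,ds\Big).$$
This proves the first bound. It follows that
$$\|\tilde a\circ\tilde F_s-a\circ F_s\|_2\le CK\|\tilde F_s-F_s\|_2+C\|\tilde a-a\|_2\le CK^{-t}.$$
Comparing the two versions of (8) proves the second bound. $\square$

**Lemma 3.** *Suppose that $4\rho\le h\le1$ and $n_1h\ge n^{1/4}$. For large $n$ there is an event of probability at least $1-2/n$, determined by $\hat\eta_P$ and the covariates, on which the level-$0$ estimates are conditionally $(K_0,C/\sqrt{n_1},Ch)$-estimates of $\mathbf F_\theta$ with independent noises.*

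*Proof.* Require that $|\hat\eta_P-\eta_P|\le\rho$ at all sample points. Require also that, for each subsample, group and bin, at least $n_1h/(4M)$ points have $\eta_P$ in the open middle half of the bin. Assumptions 1 and 2 and Chernoff's bound give the stated probability.

On this event each bin receives at least $n_1h/(4M)$ points. The bin average of $\eta_Q$ is within $Ch$ of the true curve throughout the bin, which accounts for $D$. Let $\xi$ be the step function formed by the bin averages of $Y-\eta_Q(X)$. By Hoeffding's inequality, $\langle w,\xi\rangle$ is sub-Gaussian with variance proxy at most
$$\frac{4M}{n_1h}\sum_{\text{bins }A}\Big(\int_Aw\Big)^2\le\frac{8M\|w\|_2^2}{n_1}.$$
Take $E$ to be $\Pi_{K_0}$ applied to the odd periodic extension of $\xi$. $\square$

The last lemma is the main step. It is essential that $C_1$ does not depend on $B$.

**Lemma 4.** *Let $|b|,|\hat b|\le M$ and $|\hat b-b|\le1/B$. Put $b'=Bb-\lfloor B\hat b\rfloor$, and let $1\le K'\le K/(4L)$. Let $\hat F^1,\dots,\hat F^R$ be $(K,\varepsilon,\delta)$-estimates of $\mathbf F_b$ with independent noises $E^i$, and suppose that $\tau\le c_B$. Then $|b'|\le2$, and (2) is a*
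$$\big(K',\;C_1B\varepsilon,\;C_1B\delta+C_B(K^{-1-2t}+\tau^q)\big)\text{-estimate of }\mathbf F_{b'}.$$
*Its noise is a function of $E^1,\dots,E^R$.*

*Proof.* After round $i$ of the word $W$, the total shift is $ib-\lfloor i\hat b\rfloor\in[-1,2]$. Hence $|b'|\le2$, and every contiguous subword has total shift at most $2M+3$ in absolute value. The word has at most $(M+3)B$ letters. By Lemma 2, all its subwords are $(L/2)$-bi-Lipschitz at $\mathbf F=\mathbf F_b$ and at $\tilde{\mathbf F}=(\tilde F_1,\tilde F_b)$. We treat the first component of $\Psi$ as a word of length one.

*Step 1: stability.* Let $G,G^*\in\mathcal G$, and change the letters from $G$ to $G^*$ one at a time, starting from the outermost. Each change has the form
$$\pm(O\circ G_i^*\circ N-O\circ G_i\circ N),$$
where $O$ is a subword in $G^*$ and $N$ is a subword in $G$. For an inverse letter, this form is obtained by including $(G_1^*)^{-1}$ in $O$ and $G_1^{-1}$ in $N$. Each change therefore equals
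$$\pm\big(V\cdot(G_i^*-G_i)\big)\circ N,\qquad V=\int_0^1O'\circ\big(G_i+s(G_i^*-G_i)\big)\,ds.\tag{9}$$
Since $|V|\le L$ and $N$ is $L$-bi-Lipschitz,
$$\|\Psi(G^*)-\Psi(G)\|_1\le CB\|G^*-G\|_1.\tag{10}$$

*Step 2: a smooth point of $\mathcal G$ near $\Pi_K\mathbf F$.* The pair $\Pi_K\mathbf F$ need not be monotone, so we modify it. Let $e=\Pi_K\mathbf F-\tilde{\mathbf F}$. By (6) and Lemma 2,
$$\|e\|_2\le CK^{-1-t},\qquad\|e'\|_2\le CK^{-t},\qquad\|e^{(i)}\|_\infty\le CK^{i-1}\quad(1\le i\le R+3).$$
Let $\zeta:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. For small $c>0$ define, componentwise,
$$S=\tilde{\mathbf F}+e\,\zeta(Ke/c^2)\,\zeta(e'/c),\qquad\mathcal U=\{U\in\mathcal T_K:K\|U\|_\infty\le c\}.$$
Differentiating and using $|e''|\le CK$, we find for $U\in\mathcal U$ that
$$K\|S+U-\tilde{\mathbf F}\|_\infty+\|(S+U-\tilde{\mathbf F})'\|_\infty\le Cc.$$
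The letters of $\tilde{\mathbf F}$ have second derivatives at most $CK$. By induction along the word, the derivative of each subword therefore changes by at most $C_Bc$ when $\tilde{\mathbf F}$ is replaced by $S+U$. This $C_B$ does not depend on $c$. Fix $c$, depending on $B$, so small that $S+\mathcal U\subset\mathcal G$.

We then have $\|S^{(i)}\|_\infty\le C_BK^{i-1}$ for $1\le i\le R+2$. Also $|S'-\tilde{\mathbf F}'|\le C_B(|e'|+K|e|)$, so $\|S'-\mathbf F'\|_2\le C_BK^{-t}$. Thus $S'$ is $K$-regular with constant $C_B$. Finally, by Cauchy–Schwarz,
$$\|S-\Pi_K\mathbf F\|_1\le\int|e|\Big(\frac{K|e|}{c^2}+\frac{|e'|}c\Big)\le C_BK^{-1-2t}.\tag{11}$$

*Step 3: truncation has a second-order effect.* We show that
$$\|\Pi_{K'}(\Psi(S)-\Psi(\mathbf F))\|_1\le C_BK^{-1-2t}.\tag{12}$$
By duality it suffices to integrate each term (9), with $G^*=S$ and $G=\mathbf F$, against $w=\Pi_{K'}v$ for periodic $|v|\le1$. Such a $w$ has frequencies at most $2K'$, and $|w|\le C$, $|w'|\le CK$. Put $\Theta=N^{-1}$ and $\bar V=V\Theta'$. Up to sign, the integral is
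$$\int f\,(S_i-G_i),\qquad f=(w\circ\Theta)\,\bar V.$$
Both $\Theta'$ and $\bar V$ are $K$-regular with constant $C_B$. Here we use the closure properties after Definition 2, and the fact that convex combinations of bi-Lipschitz circle maps are bi-Lipschitz.

By (11) we may replace $S_i-G_i$ by $g=\Pi_KG_i-G_i$. We have $\|g\|_2\le CK^{-1-t}$ and $\Pi_{K/2}g=0$. It is therefore enough to show that $\|f-\Pi_{K/2}f\|_2\le C_BK^{-t}$.

For almost every $p$, the function $y\mapsto w(\Theta(p)+y\Theta'(p))$ has frequencies at most $2K'L\le K/2$, so $\kappa_{K/2}$ reproduces it. Hence
$$(\Pi_{K/2}f-f)(p)=\int\kappa_{K/2}(y)\big[f(p+y)-w(\Theta(p)+y\Theta'(p))\bar V(p)\big]\,dy.$$
The bracket is at most
$$C|\bar V(p+y)-\bar V(p)|+C_BK|\Theta(p+y)-\Theta(p)-y\Theta'(p)|$$
in absolute value. Its $L^2$ norm in $p$ is at most $C_B(1+K|y|)(|y|+1/K)^t$. Integrating in $y$ proves (12).

*Step 4: expansion in the noise.* Put $\Phi(U)=\Psi(S+U)$. We claim that for $U\in\mathcal U$, $U_i\in\mathcal T_K$ and $2\le r\le R+1$,
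$$\begin{aligned}\|D\Phi(U)[U_1]\|_2&\le CB\|U_1\|_2,\\ \|D^r\Phi(U)[U_1,\dots,U_r]\|_2&\le C_B\|U_1\|_2\prod_{i\ge2}K\|U_i\|_\infty.\end{aligned}\tag{13}$$
The first bound is the infinitesimal form of (9).

For the second, rescale every map and perturbation by $G^\sharp(x)=KG(x/K)$. This commutes with composition and inversion. The components of $(S+U)^\sharp$ have derivatives of orders $1$ to $R+2$ bounded by $C_B$, and first derivatives at least $1/L$. The derivative of $G\mapsto G^{-1}$ in direction $U_1$ is $-(U_1/G')\circ G^{-1}$.

By the chain rule and induction on $r$, the rescaled $r$th derivative is a sum of at most $C_B$ terms. Each is a coefficient bounded by $C_B$ times $\prod_i(U_i^\sharp)^{(l_i)}\circ N_i^\sharp$. Here $l_i\le r$, each $N_i$ is an initial subword, and one component of each $U_i$ is used. For $i=1$, change variables and apply Bernstein's inequality in $L^2$. For $i\ge2$, apply it in $L^\infty$. This proves (13).

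With $A_r=D^r\Phi(0)/r!$, Taylor's theorem now gives
$$\Big\|\Phi(U)-\Phi(0)-\sum_{r=1}^RA_r(U,\dots,U)\Big\|_1\le C_B(K\|U\|_\infty)^q,\qquad U\in\mathcal U.\tag{14}$$

*Step 5: the new noise.* Let $E_J,D_J$ be the averages of $E^i,D^i$ over $i\in J$. Define
$$E^{\rm new}=\Pi_{K'}\sum_Jc_J\sum_{r=1}^RA_r(E_J,\dots,E_J).$$
We have
$$|J|^RA_r(E_J,\dots,E_J)=\sum_{(i_1,\dots,i_R)\in J^R}A_r(E^{i_1},\dots,E^{i_r}).$$
In the alternating sum over $J$, inclusion–exclusion leaves only the tuples that are permutations of $\{1,\dots,R\}$. Thus $\sum_Jc_JA_r(E_J,\dots,E_J)$ is an average of terms $A_r(E^{i_1},\dots,E^{i_r})$ with *distinct* indices. The same argument gives $\sum_Jc_J=1$.

Condition on $E^{i_2},\dots,E^{i_r}$. Then $\langle w,\Pi_{K'}A_r(E^{i_1},\dots,E^{i_r})\rangle$ is a fixed linear functional of $E^{i_1}$, with $L^2$ norm bounded by (13). Definition 3, independence and (7) give
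$$\big(\mathbb E|\langle w,E^{\rm new}\rangle|^q\big)^{1/q}\le(CB+C_B\tau)\,\varepsilon\|w\|_2\le C_1B\varepsilon\|w\|_2,$$
provided that $c_B$ is small enough.

*Step 6: the new remainder.* We claim that, for every outcome,
$$\Big\|\Psi(\hat G_J)-\Phi(0)-\sum_{r=1}^RA_r(E_J,\dots,E_J)\Big\|_1\le CB\|D_J\|_1+C_BK^{-1-2t}+C_B(K\|E_J\|_\infty)^q.\tag{15}$$

If $E_J\in\mathcal U$, then $S+E_J\in\mathcal G$. Since $\hat G_J$ is a nearest point, (11) gives
$$\|\hat G_J-S-E_J\|_1\le2\|D_J\|_1+C_BK^{-1-2t}.$$
Then (15) follows from (10) and (14).

If $E_J\notin\mathcal U$, compare $\hat G_J$ with $S$ instead, which adds $2\|E_J\|_1$ to the last bound. In this case $K\|E_J\|_\infty>c$. So $\|E_J\|_1$ and each $\|A_r(E_J,\dots,E_J)\|_1$ are at most $C_B(K\|E_J\|_\infty)^q$, and (15) holds again.

Let $D^{\rm new}$ be (2) minus $\Pi_{K'}\mathbf F_{b'}+E^{\rm new}$. Sum (15) with weights $|c_J|$, take expectations using (7), and add (12). This gives the stated bound on $\mathbb E\|D^{\rm new}\|_1$. $\square$

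### B.2 Lower bound

**Proof of Theorem 2.** We use the method of two fuzzy hypotheses (Tsybakov, 2009, Section 2.7.4) in the following form. Suppose that two priors put mass at least $0.9$ on $\{\theta\le\theta_0-d\}$ and $\{\theta\ge\theta_0+d\}$ respectively, and that their data distributions are within $1/2$ in total variation. Then the minimax risk is at least $d/10$.

Let $X$ consist of a uniform group label and an independent $Z$ uniform on $(0,1)$. Let $\hat\eta_P(X)=Z$. Unless stated otherwise, $\eta_P=\hat\eta_P$.

**Source and parametric parts.** Take $H=\mathrm{id}$ and $\theta=1$. Changing $\theta$ to $1+c/\sqrt n$ gives Kullback–Leibler divergence at most $c^2$, which yields the term $n^{-1/2}$.

Alternatively, change $\theta$ to $1+\rho/2$ and lower $\operatorname{logit}\eta_P$ by $\rho/2$ in group 2. Assumptions 1 and 2 still hold, and the distribution of the data is unchanged. This yields the term $\rho$. Both arguments apply to $\mathcal P_t'$, so it remains to treat $t<1/4$.

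**A family of links.** Fix a smooth nonzero $\psi:\mathbb R\to[0,1]$ supported in $[1/4,3/4]$. Let $\ell=1/\lceil n^{1/3}\rceil$ and $N\le1/\ell$. Cell $i$ is the set $[(i-1)\ell,i\ell)+\mathbb Z$. For a small constant $z_0\le1/2$ and $z\in[-z_0,z_0]^N$, let $v_z$ be the $1$-periodic function with
$$v_z(u)=1+\sum_{i\le N}z_i\,\psi(u/\ell-i+1),\qquad0\le u<1.$$
For $0<s\le1/8$ put $\epsilon=s\ell$ and
$$H_z(u)=\frac1{c_z}\int_0^u\frac{dx}{v_z(x)},\qquad\theta_z=1+\frac\epsilon{c_z},$$
where
$$c_z=\int_0^1\frac{dx}{v_z(x)}=1+\ell\sum_{i\le N}\chi(z_i),\qquad\chi(y)=\sum_{r\ge1}(-y)^r\int\psi^r.$$
Then $1/3\le H_z'\le3$ and $H_z(u+1)=H_z(u)+1$.

Write $u=\operatorname{logit}Z$. In group 1, $\operatorname{logit}\eta_Q=u+1$ for every $z$. In group 2, $\operatorname{logit}\eta_Q$ is $1$ plus the time-$\epsilon$ flow of $v_z$ started at $u$. This flow moves less than $\ell/4$. So for $u$ at relative position $x\in[0,1)$ in cell $i\le N$,
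$$\operatorname{logit}\eta_Q=u+1+\epsilon+g,\qquad g=\ell\,[\phi(x,z_i,s)-x-s],$$
where $\phi(x,z_i,s)$ is the time-$s$ flow of $1+z_i\psi$ started at $x$. In the other cells $g=0$.

Let $\mu$ be the value of $\eta_Q$ at $z=0$. The likelihood ratio of a group 2 label against $z=0$ is
$$1+(Y-\mu)d,\qquad d=\frac{e^g-1}{1-\mu+\mu e^g}.$$
Regard $d$ as a function of $(z_i,s)$, with $x,\mu,\ell$ as parameters. Its derivatives of each order are uniformly bounded. Its Taylor coefficient of $s^r$ is a polynomial in $z_i$ of degree at most $r$, because the same is true of $\phi$. Moreover $\partial_{z_i}\phi=O(s)$ and $\partial_{z_i}^2\phi=O(s^2)$, so
$$|d|\le C\epsilon|z_i|,\qquad|\partial_{z_i}^2d|\le C\ell s^2.\tag{16}$$
Each cell has probability at most $C\ell$.

**The class $\mathcal P_t$.** We match moments, following Lepski et al. (1999). Assume $\nu<1$, and take $N=\lfloor\ell^{2t-1}\rfloor$, $s=n^{-\nu}$ and $k=\lceil2/\nu\rceil$.

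The difference $|H_z'(\cdot+y)-H_z'|$ is at most $Cz_0\min\{|y|/\ell,1\}$. In each unit interval it vanishes outside a set of measure $2N\ell\le2\ell^{2t}$. Hence Assumption 3 holds if $z_0$ is small.

Since $\chi$ is not a polynomial, some finite difference of order $k^2+1$ supported in $[-z_0,z_0]$ does not annihilate it. The normalized positive and negative parts of this difference are probability measures $\pi_0,\pi_1$. They have equal moments up to order $k^2$, and $\int\chi\,d\pi_0\ne\int\chi\,d\pi_1$. Draw the $z_i$ independently from $\pi_j$. As $N\to\infty$ and $N\ell\to0$,
$$\theta_z=1+\epsilon-\epsilon N\ell\Big(\int\chi\,d\pi_j+o_P(1)\Big).$$
The two priors thus separate $\theta$ by a constant multiple of $\epsilon N\ell\asymp n^{-\nu}\Delta_n$.

Replace $d$ by its Taylor polynomial $d^\circ$ of degree $k$ in $s$. Since $|d-d^\circ|\le Cn^{-2}$, the law of the sample changes by at most $C/n$ in total variation. Given the covariates, the cells are independent under either prior. In a cell with $n_i$ observations from group 2, the two mixture likelihood ratios differ by
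$$\sum_{J\subset\{1,\dots,n_i\}}\Big(\int\prod_{l\in J}d_l^\circ\;d(\pi_1-\pi_0)\Big)\prod_{l\in J}(Y_l-\mu_l).$$
The terms with $|J|\le k$ vanish, and the others are orthogonal under $z=0$. The expected square of the sum is therefore at most
$$4\sum_{r>k}\mathbb E\binom{n_i}r(C\epsilon^2)^r\le4\sum_{r>k}(Cn\ell^3s^2)^r\le Cn^{-4}.$$
Each cell contributes at most $Cn^{-2}$ to the total variation distance, so this distance tends to zero. This proves the first bound.

**The class $\mathcal P_t'$.** Take $N=1/\ell$ and $s=c\,\ell^{1/4-t}$, with $c$ small. Compare $z=0$ with $z_i=\sigma_i\bar z$, where $\bar z=z_0\ell^t$ and the $\sigma_i$ are independent uniform signs. The Hölder condition holds if $z_0$ is small.

The mean of $c_z-1$ is at least $\bar z^2\int\psi^2$, and its standard deviation is at most $C\bar z\sqrt\ell=o(\bar z^2)$. The separation in $\theta$ is therefore of order
$$\epsilon\bar z^2\asymp\ell^{5/4+t}\asymp n^{-(5+4t)/12}.$$

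On cell $i$ write $d=\sigma_id_1+d_2$, with $d_1,d_2$ the odd and even parts of $d$ at $\bar z$. By (16), $|d_1|\le Cc\,\ell^{5/4}$ and $|d_2|\le Cc^2\ell^{3/2}$. Let $\sigma'$ be an independent copy of $\sigma$. Under $z=0$, the second moment of the mixture likelihood ratio is
$$\mathbb E_{\sigma,\sigma'}\Big(1+\sum_i\sigma_i\sigma_i'\alpha_i+\sum_i(\sigma_i+\sigma_i')\alpha_i'+\sum_i\alpha_i''\Big)^n.$$
Here $\alpha_i,\alpha_i',\alpha_i''$ are the $\mathbb Q_X$-integrals of $\mu(1-\mu)$ times $d_1^2$, $d_1d_2$ and $d_2^2$ over cell $i$ of group 2. Since $n\ell^3\le1$,
$$n^2\sum_i\alpha_i^2+n^2\sum_i(\alpha_i')^2+n\sum_i\alpha_i''\le Cc^4.$$
By $1+x\le e^x$, Hölder's inequality and $\cosh x\le e^{x^2/2}$, the second moment is at most $e^{Cc^4}$. For small $c$ the total variation distance is below $1/2$, which proves the second bound. $\square$
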